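\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nd}{N^{\rm det}}
\newcommand{\Nr}{N^{\rm ran}}
\newcommand{\proved}[1]{\par\noindent{\small Proved in Appendix~\ref{#1}.}\par\medskip}

\title{Chebyshev Fast-Forwarding under Hessian Variation:\\
The Oracle Complexity of Convex Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a quadratic with spectrum in $[0,L]$, Chebyshev polynomials compute the
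time-one gradient flow to accuracy $\eps$ from
$O(\sqrt{L\log(1/\eps)}+\log(1/\eps))$ gradients. We determine the cost of this
task when the Hessian varies. For convex $L$-smooth objectives with initial
gradient of norm at most one, $L\ge16$, small $\eps$, and unrestricted
dimension, the optimal deterministic and randomized query counts are
\[
 \Nd\asymp\sqrt{L/\eps}+1/\eps,\qquad
 \Nr\asymp\sqrt{L/\eps}+(L/\eps^2)^{1/3}.
\]
The square-root dependence on stiffness survives, and the logarithmic dependence
on accuracy is lost. With an $L$-Lipschitz $p$th derivative and a $p$th-order
oracle, both counts are of order $(L/\eps)^{2/(3p+1)}$ when
$L\ge\eps^{-(3p-1)/2}$. If implicit steps are solved exactly, backward Euler is
optimal on $L$-smooth objectives with $L\ge1/\eps$, even among randomized
methods.

We then confine the Hessian between $H\succeq0$ and $H+\delta I$. For
$2\le\delta\le L$ and $L\ge\eps^{-2}$, the deterministic complexity is
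$\sqrt L\min\{\eps^{-1/2},(\delta/\eps)^{1/4}\}$ up to a factor
$\log^2(L/\eps)$. Variation of size $1/\eps$ therefore forces the full cost,
however large $L$ is. Finally, the quadratic Chebyshev count holds for every
smooth convex objective when it counts parallel rounds of $O(1/\eps)$ queries.
\end{abstract}

\section*{Introduction}

Let $\dot x=-\nabla f(x)$, $x(0)=0$, with $\|\nabla f(0)\|\le1$. If $f$ has a
constant Hessian $0\preceq H\preceq LI$, then
$x(1)=-\int_0^1e^{-tH}\nabla f(0)\,dt$. A Chebyshev expansion of degree
\begin{equation}\label{eq:cheb}
 O\bigl(\sqrt{L\log(1/\eps)}+\log(1/\eps)\bigr)
\end{equation}
approximates this vector within $\eps$ \cite{HL,SV}. Gradient descent takes
about $L$ steps to cover the same time. This fast-forwarding is the basis of
stabilized explicit integrators for stiff equations.

When the Hessian varies, the polynomial no longer describes the method.
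Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT1} show that two realizations of one
Chebyshev polynomial respond differently to Hessian drift, and that drift far
below $L$ can change the result by orders of magnitude. We ask how much of the
speed-up \eqref{eq:cheb} \emph{any} algorithm can keep under Hessian variation.
The complexity of minimization does not answer this question. A minimizer is
certified at one point, whereas $x(1)$ depends on the objective along a whole
path.

For convex $L$-smooth $f$ in the stiff range $L\ge1/\eps$, the answer is
\[
 \Theta\bigl(\sqrt{L/\eps}\bigr)\ \text{queries},
\]
with or without randomization. Here and below $\eps$ is smaller than a constant
and the worst case is taken over all dimensions. The lower bound places about
$1/\eps$ disjoint caps along the path and hides about $\sqrt{L\eps}$ affine
facets in each. The flow is pushed by every facet, but a query reveals at most
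one.

That example has large Hessian variation. A different obstruction appears when
$H\preceq\nabla^2f\preceq H+\delta I$ with $H\succeq0$ and $2\le\delta\ll L$. A
weak nonlinearity can excite many copies of one stiff linear system in turn, and
Krylov iterations cannot be shared between the copies. For deterministic
algorithms and $L\ge\eps^{-2}$ this gives, up to logarithms, the exact order
\[
 \sqrt L\,\min\bigl\{\eps^{-1/2},(\delta/\eps)^{1/4}\bigr\}.
\]

The results are: (1) matching bounds for every order of smoothness in the stiff
range (Theorem~\ref{thm:stiff}); (2) the deterministic and randomized
first-order complexities for all $L\ge16$, with a consequence for the iterates
of gradient descent (Theorem~\ref{thm:first}, Corollary~\ref{cor:gd}); (3) an
order-one barrier for randomized methods with exact implicit steps in the stiff
range (Theorem~\ref{thm:resolvent}); (4) the dependence on $\delta$ just
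described (Theorem~\ref{thm:delta}); and (5) the bound \eqref{eq:cheb} on the
number of parallel rounds for all smooth convex objectives
(Theorem~\ref{thm:parallel}). All proofs are in the appendices.

\paragraph{Related work.}
The analysis of \cite{PT1} is continued in \cite{PT2,PT3}, which optimize the
first variation over realizations with a prescribed terminal polynomial. Here
the variation is finite and the algorithm is arbitrary.

Runge--Kutta--Chebyshev methods cover a time step $h$ with about $\sqrt{Lh}$
stages; see \cite{VHS} for their linear convergence theory and \cite{EVVZ} for
their use in optimization. Almuslimani, Vilmart, and Zygalakis \cite{AVZ} use
stabilized explicit iterations to implement implicit stages. Backward Euler has
a first-order error bound on convex gradient flows that does not depend on the
stiffness \cite{Rulla,NSV}. Combining that bound with an accelerated inner solver
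already gives our stiff upper bound up to logarithms. What we add there is the
removal of the logarithms, and our main contribution is the lower bounds.

For nonstiff initial value problems with $C^p$ right-hand side, the optimal
errors from $N$ evaluations are of order $N^{-p}$ deterministically
\cite{Kacewicz} and $N^{-p-1/2}$ with randomization \cite{HM}. These results fix
the Lipschitz constant. We know of no earlier matching bounds in both stiffness
and accuracy for nonlinear gradient flows.

Each of our caps contains a staircase maximum of the kind introduced by
Nemirovski and Yudin \cite{NY}. Smoothing such maxima and rotating them at random
are established techniques \cite{GN,WS,GKNS}. The exponent $2/(3p+1)$ is that of
convex minimization with $p$th derivatives \cite{ASS,KG,CHJJS}. A direct-sum
lower bound for matrix--vector products, for the different problem of principal
components, appears in \cite{SER}. Other borrowed tools are credited where they
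are used.

\section{Flows, queries, and Euler estimates}\label{sec:model}

Fix an integer $p\ge1$. Let $\mathcal F_p(L)$ consist of the convex $C^p$
functions $f:\R^d\to\R$, in any dimension, such that $\|\nabla f(0)\|\le1$ and
$\nabla^pf$ is $L$-Lipschitz in operator norm. The flow of $f$ is the solution
of
\[
 \dot x(t)=-\nabla f(x(t)),\qquad x(0)=0 .
\]
A horizon $T$ and a bound $G$ on the gradient at a starting point $x_0$ reduce
to this case through $x\mapsto f(x_0+GTx)/(G^2T)$. Then $L$ becomes
$LG^{p-1}T^p$, and errors are measured in units of $GT$.

\begin{definition}[Query complexity]
A query at $x$ returns $f(x),\nabla f(x),\dots,\nabla^pf(x)$. Let
$\Nd_p(L,\eps)$ be the least $N$ such that, in every dimension, some
deterministic algorithm uses at most $N$ adaptive queries and returns a point
within $\eps$ of $x(1)$ for each $f\in\mathcal F_p(L)$. Define $\Nr_p(L,\eps)$ in
the same way for measurable randomized algorithms with success probability at
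least $2/3$.
\end{definition}

Query points, memory, and arithmetic are unrestricted. The letters $c,C$ denote
positive constants depending only on $p$, as do the constants implicit in
$\asymp$. We call $\eps$ \emph{small} if it lies below such a constant.

\begin{lemma}[Speed and Euler errors]\label{lem:euler}
Let $f\in\mathcal F_p(L)$.
\begin{enumerate}
\item[(i)] One has $\|\dot x\|\le1$. If $f=\frac12\ip{H\cdot}{\cdot}+\psi$ with
$H\succeq0$ and $\psi$ convex with $\delta$-Lipschitz gradient, then
$w(t)=\nabla\psi(x(t))$ satisfies $\int_0^1\|\dot w\|^2dt\le\delta/2$.
\item[(ii)] Let $z_0=0$ and $z_n=z_{n-1}-hg_n$, where $g_n=\nabla f(z_n)$. Then
$\|z_n-x(nh)\|\le h$, $\|g_n\|\le1$, and $\sum_n\|g_n-g_{n-1}\|^2\le1$.
\item[(iii)] If $p=1$ and $h\le1/L$, the $n$th iterate of gradient descent with
step $h$, started at zero, is within $h$ of $x(nh)$.
\end{enumerate}
\end{lemma}
\proved{app:model}

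These estimates are essentially known; see \cite{Rulla,NSV} for (ii).

\section{Relaxed implicit steps and the upper bound}\label{sec:upper}

If each implicit step is replaced by an approximate solution, the errors may add
linearly. We instead advance with the gradient at the approximate solution, as
in the hybrid extragradient method of Solodov and Svaiter \cite{SS}.

\begin{lemma}[Residuals add in squares]\label{lem:squares}
Let $y_1,y_2,\dots$ be arbitrary, and put $v_n=\nabla f(y_n)$, $x_0=0$, and
$x_n=x_{n-1}-hv_n$. With $z_n,g_n$ as in Lemma~\ref{lem:euler}(ii),
\[
 \|x_n-z_n\|^2+\frac{h^2}2\sum_{j=1}^n\|v_j-g_j\|^2
 \le2\sum_{j=1}^n\|y_j-x_j\|^2 .
\]
\end{lemma}
\proved{app:upper}

The residual is $y_n-x_n=h\nabla F_n(y_n)$, where
$F_n=f+\frac1{2h}\|\cdot-x_{n-1}\|^2$. The method takes $m=\lceil3/\eps\rceil$,
$h=1/m$, $v_0=\nabla f(0)$, and repeats two operations for $n=1,\dots,m$.
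\begin{enumerate}
\item Starting from $x_{n-1}-hv_{n-1}$, use an accelerated method to find $y_n$
with $\|\nabla F_n(y_n)\|\le\sqrt h$.
\item Set $v_n=\nabla f(y_n)$ and $x_n=x_{n-1}-hv_n$.
\end{enumerate}
On average, the starting point is already within $Ch^{3/2}$ of the minimizer of
$F_n$. This is the scale of the permitted residual, so no logarithm appears.

\begin{theorem}[Deterministic upper bound]\label{thm:upper}
For $p\ge1$, $L>0$, and $0<\eps\le1$,
\[
 \Nd_p(L,\eps)\le C\bigl((L/\eps)^{2/(3p+1)}+1/\eps\bigr).
\]
\end{theorem}
\proved{app:upper}

Once $h$ is below $1/L$, random evaluation times help. The next scheme is a
variant of the randomized midpoint rule \cite{SL} with a lagged predictor.

\begin{proposition}[Random evaluation times]\label{prop:random}
Let $p=1$ and $h=1/m\le1/(3L)$. In operation~1 take
$y_n=x_{n-1}-\theta_nhv_{n-1}$, with $\theta_n$ independent and uniform on
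$[0,1]$. Then $\E\|x_m-x(1)\|^2\le6Lh^3$.
\end{proposition}
\proved{app:upper}

\section{Sharpness among all algorithms}\label{sec:lower}

\begin{theorem}[The stiff range]\label{thm:stiff}
Let $p\ge1$, let $\eps$ be small, and let $L\ge\eps^{-(3p-1)/2}$. Then
\[
 \Nd_p(L,\eps)\asymp\Nr_p(L,\eps)\asymp(L/\eps)^{2/(3p+1)} .
\]
The lower bound holds for $C^\infty$ objectives, even if each query returns the
derivatives of all orders.
\end{theorem}
\proved{app:lower}

The scales of the hard instance are as follows. Along a parabola, lift tangent
lines by about $h^2$ to obtain about $1/h$ disjoint caps. Replace each line by
$k$ facets whose heights differ by about $h^2/k$, and give each facet the slope
$\sqrt{kh}$ in a hidden direction of its own. The flow spends time about $h$ in
a cap and moves by about $h^{3/2}/\sqrt k$ in each of its hidden directions.
Missing half of all directions thus causes an error of order $h$. The maximum
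can be smoothed, without mixing adjacent heights, with
$L\asymp k^{(3p+1)/2}h^{-(3p-1)/2}$. Taking $h\asymp\eps$ gives about
$k/h\asymp(L/\eps)^{2/(3p+1)}$ facets.

For $p=1$ we also determine the complexity outside the stiff range.

\begin{theorem}[First-order complexity]\label{thm:first}
For $L\ge16$ and small $\eps$,
\[
 \Nd_1(L,\eps)\asymp\sqrt{L/\eps}+1/\eps,\qquad
 \Nr_1(L,\eps)\asymp\sqrt{L/\eps}+(L/\eps^2)^{1/3}.
\]
\end{theorem}
\proved{app:lower}

\begin{corollary}[Fast-forwarding gradient descent]\label{cor:gd}
Consider gradient descent with step $1/L$ on convex $L$-smooth functions with
$\|\nabla f(x_0)\|\le G$. For small $\eps$, computing its $T$th iterate within
$\eps TG/L$ takes $\Theta(\min\{T,\sqrt{T/\eps}\})$ first-order queries in the
worst case over dimensions, with or without randomization.
\end{corollary}
\proved{app:lower}

The construction also limits methods that solve implicit steps for free. A
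\emph{resolvent query} $(a,\tau)$, with $\tau\ge0$, returns the solution $\hat a$
of $\hat a+\tau\nabla f(\hat a)=a$, together with the value and all existing
derivatives of $f$ at $\hat a$.

\begin{theorem}[Order-one barrier]\label{thm:resolvent}
For small $\eps$ and $L\ge1/\eps$, computing $x(1)$ within $\eps$ on
$\mathcal F_1(L)$ takes $\Theta(1/\eps)$ resolvent queries, with or without
randomization. Backward Euler attains this order.
\end{theorem}
\proved{app:lower}

\section{Bounded Hessian variation}\label{sec:delta}

Let $\mathcal F(L,\delta)$ consist of the $f\in\mathcal F_1(L)$ of the form
\[
 f(x)=\tfrac12\ip{Hx}{x}+\psi(x),\qquad H\succeq0,
\]
with $\psi$ convex and $\nabla\psi$ $\delta$-Lipschitz. For $C^2$ functions this
says that the drift $\nabla^2f-H$ lies between $0$ and $\delta I$. The algorithm
knows $L$ and $\delta$, and sees only values and gradients of $f$. Write
$\Nd(L,\delta,\eps)$ for the deterministic complexity on this class.

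\begin{theorem}[Complexity under Hessian variation]\label{thm:delta}
Let $2\le\delta\le L$, let $\eps$ be small, and put
$m_*=\min\{1/\eps,\sqrt{\delta/\eps}\}$. Then
\[
 c\Bigl(\sqrt{Lm_*}+\frac1\eps\Bigr)\le\Nd(L,\delta,\eps)
 \le C\Bigl(\sqrt{Lm_*}+\frac{m_*}{\sqrt\eps}\Bigr)\log^2\frac L\eps .
\]
If $L\ge\eps^{-2}$, both brackets are of order $\sqrt{Lm_*}$. If
$\delta\ge1/\eps$, then $\Nd(L,\delta,\eps)\asymp\sqrt{L/\eps}$.
\end{theorem}
\proved{app:delta}

The quantity $\sqrt{Lm_*}$ is the stage count of $m_*$ Chebyshev steps of equal
length. For constant $\delta$, as in a discretized diffusion with a monotone
Lipschitz reaction term, it is of order $\sqrt L\,\eps^{-1/4}$. This is the
nominal cost of a second-order stabilized scheme.

The lower bound rests on the next lemma. Consider $m$ chains with sites
$0,\dots,D$, where $D\ge2n$. Let $\mathsf S$ shift all chains one site to the
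right, dropping the last site. Let $\varphi$ be the unit vector on one chain
with $\varphi_j\propto(n-|j-n|)_+$, and let $\varphi^i$ be its copy on chain $i$.

\begin{lemma}[Direct sum for chains]\label{lem:sum}
If a subspace $W\subset(\R^{D+1})^m$ is invariant under $\mathsf S^\top$, then
its orthogonal projector satisfies
\[
 \sum_{i=1}^m\|P_W\varphi^i\|^2\le\frac3{2n}\dim W .
\]
\end{lemma}
\proved{app:delta}

In our instance a query enlarges such a subspace by at most one dimension.
Approximating the slow profiles of most chains therefore takes order $mn$
queries, although one query can act on all chains at once.

The upper bound uses a piecewise affine Galerkin discretization in time
\cite[Ch.~12]{Thomee}. Its equations are the sum of a gradient and a
nonsymmetric monotone part. We solve them with the accelerated iteration of
Auslender and Teboulle \cite{AT}, with a resolvent in place of the proximal map;
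compare \cite{CLO}. Write $D_f(z,y)=f(z)-f(y)-\ip{\nabla f(y)}{z-y}$.

\begin{lemma}[Accelerated splitting]\label{lem:split}
On a Euclidean space, let $\Phi$ be convex and $L$-smooth, and let $B$ be a known
affine map with $\ip{BZ-BZ'}{Z-Z'}\ge\lambda\|Z-Z'\|^2$, where $\lambda>0$. Let
$BZ^*+\nabla\Phi(Z^*)=0$ and $\theta=\sqrt{\lambda/(L+\lambda)}$. From any $Z^0$,
$k$ evaluations of $\nabla\Phi$ yield $Z^k$ with
\[
 \|Z^k-Z^*\|^2\le2(1+\theta)^{-k}
 \bigl(\lambda^{-1}D_\Phi(Z^0,Z^*)+\|Z^0-Z^*\|^2\bigr).
\]
\end{lemma}
\proved{app:delta}

\section{Parallel rounds and the Chebyshev count}\label{sec:parallel}

The caps of Section~\ref{sec:lower} need separate queries, but these queries can
be made at the same time. Every smooth convex objective admits such a
parallelization.

\begin{theorem}[Parallel fast-forwarding]\label{thm:parallel}
For $0<\eps\le1/e$, a deterministic algorithm computes $x(1)$ within $\eps$ for
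every $f\in\mathcal F_1(L)$ in
\[
 O\bigl(\sqrt{L\log(1/\eps)}+\log(1/\eps)\bigr)
\]
rounds, each consisting of $\lceil2/\eps\rceil$ simultaneous gradient queries.
\end{theorem}
\proved{app:parallel}

The algorithm applies Lemma~\ref{lem:split} to the whole discrete trajectory. It
uses an exponentially weighted norm, as is customary in waveform relaxation
\cite{MN}.

\section*{Conclusion}

Hessian variation preserves the square-root dependence of Chebyshev integration
on stiffness. In the stiff range it raises the optimal number of gradients from
at most \eqref{eq:cheb} to $\Theta(\sqrt{L/\eps})$, and neither randomization nor
access to higher derivatives avoids this. For deterministic algorithms,
variation of size $1/\eps$ is enough to cause the whole increase. The number of
parallel rounds still obeys \eqref{eq:cheb}.

We have not determined the complexity for $p\ge2$ outside the stiff range. For
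$\mathcal F(L,\delta)$, we leave open the randomized complexity, the range
$\delta<2$, and the gap between the two sides of Theorem~\ref{thm:delta}, which
can exceed a polylogarithmic factor when $L<\eps^{-2}$.

\appendix

\section{Proofs for Section~\ref{sec:model}}\label{app:model}

We use two standard facts. If $\psi$ is convex and $\delta$-smooth, its gradient
is cocoercive:
$\|\nabla\psi(x)-\nabla\psi(y)\|^2\le\delta\ip{\nabla\psi(x)-\nabla\psi(y)}{x-y}$.
For convex $f$, adding $\ip{\nabla f(x)}{z-x}\le f(z)-f(x)$ and
$\ip{\nabla f(y)}{x-y}\le f(x)-f(y)$ gives
\begin{equation}\label{eq:three}
 \ip{\nabla f(y)-\nabla f(x)}{x-z}\le D_f(z,y).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
Almost everywhere,
$-\frac12\frac d{dt}\|\dot x\|^2=\ip{\frac d{dt}\nabla f(x)}{\dot x}\ge0$. In the
setting of (i) the middle term is at least
$\ip{\dot w}{\dot x}\ge\|\dot w\|^2/\delta$. Integration proves (i).

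For either Euler scheme, write $z_n$ for the iterates, $g_n=\nabla f(z_n)$, and
$z(t)$ for the linear interpolant. On step $n$ we have $\dot z=-\nabla f(y)$,
where $y$ is one endpoint of the step. By \eqref{eq:three},
$\frac d{dt}\|x-z\|^2\le2D_f(z(t),y)$. The function $D_f(z(t),y)$ is convex in
$t$ and vanishes at one endpoint. At the other it is at most
$\beta_n=\ip{g_n-g_{n-1}}{z_n-z_{n-1}}\ge0$. Hence
$\|x-z\|^2\le h\sum_n\beta_n$. Now
\[
 \beta_n=\tfrac h2\bigl(\|g_{n-1}\|^2-\|g_n\|^2\mp\|g_n-g_{n-1}\|^2\bigr),
\]
with the minus sign for the backward scheme. Telescoping proves (ii). For the
forward scheme, cocoercivity gives $h\|g_n-g_{n-1}\|^2\le\beta_n$. Thus
$\beta_n\le h(\|g_{n-1}\|^2-\|g_n\|^2)$, which proves (iii).
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:squares}]
Put $e_n=x_n-z_n$ and $d_n=v_n-g_n$, so that $e_{n-1}=e_n+hd_n$. Monotonicity
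gives $\ip{d_n}{y_n-z_n}\ge0$, hence $\ip{d_n}{e_n}\ge-\|d_n\|\|y_n-x_n\|$.
Therefore
\[
 \|e_{n-1}\|^2=\|e_n\|^2+2h\ip{d_n}{e_n}+h^2\|d_n\|^2
 \ge\|e_n\|^2+\tfrac{h^2}2\|d_n\|^2-2\|y_n-x_n\|^2 .
\]
Sum over $n$.
\end{proof}

Put $\alpha=2/(3p+1)$. We use the following published result, due to Nesterov
\cite{Nesterov} for $p=1$ and to \cite{KG,CHJJS} for $p\ge2$. Let $F$ be convex
with $L$-Lipschitz $p$th derivative. Given a point within distance $R$ of a
minimizer, a deterministic method finds $y$ with $F(y)-\min F\le\gamma$ using
$C(1+(LR^{p+1}/\gamma)^\alpha)$ queries. We pass to small gradients by recursive
regularization, following \cite{AZ,LOZ}.

\begin{lemma}[Small gradients]\label{lem:grad}
In this setting, $C(1+(LR^p/\sigma)^\alpha)$ queries suffice to find $y$ with
$\|\nabla F(y)\|\le\sigma$.
\end{lemma}

\begin{proof}
Let $a_0$ be the given point, $\Gamma=LR^p/\sigma$, $R_j=8^{-j}R$, and
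$\lambda_j=4^j\sigma/R$. Let $J\ge0$ be least with $4^J\ge\Gamma$. Put $G_0=F$
and $G_j=G_{j-1}+\frac{\lambda_j}2\|\cdot-a_{j-1}\|^2$ for $1\le j\le J$.

If $a_{j-1}$ is within $R_{j-1}$ of a minimizer of $G_{j-1}$, it is also within
$R_{j-1}$ of the minimizer of $G_j$. Minimizing $G_j$ to accuracy
$\lambda_jR_j^2/2$ then gives a point $a_j$ within $R_j$ of that minimizer. This
costs $C(1+(4^{-j}\Gamma)^\alpha)$ queries. For $p=1$ the added quadratics raise
$L$ by at most $2\lambda_j$, which this bound absorbs. Since $4^{-j}\Gamma\ge1/4$,
the costs sum to at most $C\Gamma^\alpha$.

One query at $a_J$ gives a Taylor model of $\nabla F$, and hence a model of
$\nabla G_J$, with error at most $LR_J^p\le\sigma$ on the ball of radius $R_J$
about $a_J$. Let $y$ minimize the norm of the latter model on that ball. The ball
contains a zero of $\nabla G_J$, so $\|\nabla G_J(y)\|\le2\sigma$. Also
$\|y-a_{j-1}\|\le R_{j-1}+2\sum_{i\ge j}R_i\le2R_{j-1}$. Thus
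$\|\nabla F(y)\|\le2\sigma+2\sum_j\lambda_jR_{j-1}\le18\sigma$. Rescale $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The stopping rule gives $\|y_n-x_n\|\le h^{3/2}$. By Lemma~\ref{lem:squares},
$\|x_m-z_m\|\le\sqrt2h$ and $\sum_n\|v_n-g_n\|^2\le4$. With
Lemma~\ref{lem:euler}(ii), this yields $\|x_m-x(1)\|\le3h\le\eps$ and
$\sum_n\|v_n-v_{n-1}\|^2\le25$.

Let $R_n$ be the distance from $x_{n-1}-hv_{n-1}=x_n+h(v_n-v_{n-1})$ to the
minimizer of $F_n$. By strong convexity, that minimizer is within $h^{3/2}$ of
$y_n$. Hence $R_n\le h\|v_n-v_{n-1}\|+2h^{3/2}$, and Cauchy--Schwarz gives
$\sum_nR_nh^{-3/2}\le7m$.

The $p$th derivative of $F_n$ is $L'$-Lipschitz, with $L'=L+m$ for $p=1$ and
$L'=L$ otherwise. Run Lemma~\ref{lem:grad} with $\sigma=\sqrt h$ and the guesses
$R=2^jh^{3/2}$, $j=0,1,\dots$, until one extra query confirms the stopping rule.
With $k=(L'h^{(3p-1)/2})^\alpha$, guess $j$ is allotted at most $C(1+2^jk)$
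queries. Step $n$ therefore costs at most $C(1+k)(1+R_nh^{-3/2})$. The total is
at most $Cm(1+k)=C(m+(L'm)^\alpha)$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Write $g(t)=\nabla f(x(t))$, $\tau_0=0$, and $\tau_n=(n-1+\theta_n)h$. Put
\[
 e_n=x_n-x(nh),\qquad d_n=v_n-g(\tau_n),\qquad
 \omega_n=\int_{(n-2)_+h}^{nh}\|\dot g\|\,dt .
\]
Then $e_n=e_{n-1}-h(d_n+\xi_n)$, where $\xi_n$ is $g(\tau_n)$ minus the mean of
$g$ on step $n$. Given the past, $\xi_n$ is centered, and
$\|\xi_n\|\le\omega_n$. The vector $y_n-x(\tau_n)$ differs from $e_{n-1}$ by at
most $h(\|d_{n-1}\|+\omega_n)$. Cocoercivity thus gives
\[
 \ip{d_n}{e_{n-1}}\ge\|d_n\|^2/L-h\|d_n\|(\|d_{n-1}\|+\omega_n).
\]
Expanding the square,
\[
 \E\|e_n\|^2\le\E\bigl[\|e_{n-1}\|^2+(4h^2-2h/L)\|d_n\|^2
 +h^2\|d_{n-1}\|^2\bigr]+3h^2\omega_n^2 .
\]
Since $d_0=0$ and $5h\le2/L$, the terms in $d$ have nonpositive sum.
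Lemma~\ref{lem:euler}(i) with $H=0$ gives
$\sum_n\omega_n^2\le4h\int_0^1\|\dot g\|^2\le2hL$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Caps with hidden facets}

For $\lambda>0$ let $f^\lambda(x)=\min_z\{f(z)+\|z-x\|^2/(2\lambda)\}$ be the
Moreau envelope. It is convex and $\lambda^{-1}$-smooth, and
$\nabla f^\lambda(x)=\nabla f(\hat x)$, where $\hat x+\lambda\nabla f(\hat x)=x$.
Also $\|\nabla f^\lambda(0)\|\le\|\nabla f(0)\|$. Put $f^0=f$.

Fix integers $m,k\ge1$ and $h=1/(64m)$. We use two choices of parameters:
\begin{itemize}
\item[(A)] $\lambda=0$, $s=\sqrt{kh}$, and $y_{\min}=h^{3/2}/(8\sqrt k)$;
\item[(B)] $k=1$, $h\le\lambda\le1/16$, $s=h/\sqrt{8\lambda}$, and
$y_{\min}=h^2/(4\sqrt\lambda)$.
\end{itemize}
Put $\gamma=h^2/(8k)$, $\omega=\gamma/(8s)$, and $c_i=1/8+8ih$. Let
\[
 \ell_c(u)=(c-1)u-c^2/2,\qquad \phi(u)=\max_{0\le c\le1}\ell_c(u),
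\]
so that $\phi(u)-\ell_c(u)=(u-c)^2/2$ for $u\in[0,1]$. For $1\le i\le m$ and
$1\le j\le k$, facet $j$ of cap $i$ is the function
\[
 a_{ij}(u,y)=\ell_{c_i}(u)+h^2-j\gamma-sy_{ij},\qquad(u,y)\in\R\times\R^{mk}.
\]
Let $\xi_0$ and the coordinates of $\xi\in\R^{mk}$ be independent, with density
$\varrho(t)\propto\exp(-1/(1-t^2))$ on $(-1,1)$. For a set $S$ of facets define
\[
 F_S(u,y)=\E\Bigl[\max\bigl\{\phi,\ \max_{e\in S}a_e\bigr\}
 (u+h\xi_0/2,\ y+\omega\xi)\Bigr].
\]
Write $F$ when $S$ contains all facets.

\begin{lemma}[Hidden facets]\label{lem:facets}
\begin{enumerate}
\item[(i)] Each $F_S$ is convex, $(1+s)$-Lipschitz, and nonincreasing in every
$y_e$, with bounded derivatives of all positive orders. Moreover
$\|\nabla F(0)\|\le1$. In case (A),
$\|\nabla^{p+1}F\|\le Ck^{(3p+1)/2}m^{(3p-1)/2}$.
\item[(ii)] Suppose $|y_e|\le\omega$ for all $e\notin S$. Then
$F=F_{S\cup\{e'\}}$ near $(u,y)$ for some facet $e'$. If $k=1$, it suffices that
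$y_e\ge-\omega$ for all $e\notin S$.
\item[(iii)] The flow of $F^\lambda$ satisfies $y_e(1)\ge y_{\min}$ for every $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with (ii). If $y_{ij}\ge-\omega$, then for every value of the noise the
facet exceeds $\ell_{c_i}$ by at most $h^2-\gamma+2s\omega<h^2$. If also
$|u-c_i|\ge2h$, then $\phi-\ell_{c_i}\ge\frac98h^2$ at the perturbed point, so the
facet lies below $\phi$. At most one cap has $|u-c_i|<2h$. Let $e'$ be its first
facet outside $S$, or any facet if there is no such cap or facet. If $k>1$, then
$e'$ exceeds each later facet of that cap outside $S$ by at least
$\gamma-4s\omega=\gamma/2$. All margins are uniform in the noise, so they persist
near $(u,y)$.

(i) By the same argument no facet contributes near the origin, so
$\|\nabla F(0)\|\le1$. Of the other claims, only the last needs proof. Let $\Pi$
be a product of copies of $\varrho$. For $r\ge1$,
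\[
 \frac{\partial_v^r\Pi}{\Pi}
 =\sum_{|\beta|=r}\frac{r!}{\beta!}v^\beta
 \prod_e\frac{\varrho^{(\beta_e)}}{\varrho}(\xi_e).
\]
Each factor with $\beta_e\ge1$ is centered and square integrable. Terms whose
multi-indices have different supports are therefore orthogonal, and the number of
terms with a given support is bounded in terms of $r$. Since
$\sum_{|\beta|=r}v^{2\beta}\le\|v\|^{2r}$, we obtain
$\|\partial_v^r\Pi\|_{L^1}\le C_r\|v\|^r$ in every dimension.

The maximum is $1$-Lipschitz in $u$ and $s$-Lipschitz in $y$. Place one derivative
on it and the others on the densities. For a unit vector $v$ in the $y$-space and
$0\le i\le p$, this gives
\[
 |\partial_u^{p+1}F|\le Ch^{-p},\qquad
 |\partial_u^i\partial_v^{p+1-i}F|\le Csh^{-i}\omega^{i-p}.
\]
In case (A) we have $\omega=(h/k)^{3/2}/64\le h$. Both bounds are then at most
$Ck^{(3p+1)/2}h^{-(3p-1)/2}$, and polarization gives the operator norm.

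(iii) Let $(\hat u,\hat y)$ be the resolvent point of $(u(t),y(t))$. Then
$\dot y_e=s\pi_e$, where $\pi_e$ is the probability that facet $e$ attains the
maximum in the definition of $F(\hat u,\hat y)$. So $y$ is nondecreasing and
$0\le y_e\le\hat y_e\le y_e+\lambda s$. Likewise $0\le\dot u\le1$ and
$\hat u=u+\lambda\dot u$.

As in (ii), only a cap with $|\hat u-c_i|<2h$ can contribute. While $u\le3/8$,
this gives $|\dot u-(1-\hat u)|\le2h$, and hence $\dot u\ge1/2$. It also shows
that $\hat u$ is within $2\lambda h\le h/8$ of $\bar u=(u+\lambda)/(1+\lambda)$.
The quantity $\bar u$ starts below $1/16$, has speed at most one, and reaches
$3/8$ before time one. For each $i$ there is therefore a time interval of length
at least $3h/4$ on which $|\hat u-c_i|\le h/2$. On it,
$\phi-\ell_{c_i}\le h^2/2$ at every perturbed point.

Let $b_j=h^2-j\gamma-sy_{ij}$, and suppose that $sy_{ij_0}(1)<h^2/8$ for some
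$j_0$. Then $b_{j_0}>\frac34h^2$ up to time one. Since $\lambda s^2\le h^2/8$ and
$s\omega\le h^2/64$, facet $(i,j_0)$ lies above $\phi$ throughout that interval,
for every value of the noise. Thus $\sum_j\pi_{ij}=1$ there, and
\begin{equation}\label{eq:push}
 \textstyle\sum_jy_{ij}(1)\ge\frac34sh .
\end{equation}
In case (A), $y_{ij}$ can grow only while $b_j\ge b_{j_0}-2s\omega>h^2/2$. Hence
$\sum_jy_{ij}(1)\le kh^2/(2s)=sh/2$, contradicting \eqref{eq:push}. So every
coordinate is at least $h^2/(8s)=y_{\min}$. In case (B), $k=1$ and $s^2\le h/8$,
so every coordinate is at least
$\min\{h^2/(8s),\frac34sh\}=\frac34sh\ge y_{\min}$.
\end{proof}

\subsection{Random embedding}

\begin{lemma}\label{lem:embed}
Fix $p$ and parameters (A) or (B). For sufficiently large $d$ the following
holds. Let a randomized algorithm on $\R^d$ make $N\le mk/2$ resolvent queries,
with $\tau=0$ unless $k=1$. Then there is a convex $f\in C^\infty(\R^d)$ with
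\[
 \|\nabla f(0)\|\le1,\qquad\sup\|\nabla^{p+1}f\|\le\sup\|\nabla^{p+1}F\|+1,
\]
on which, with probability at least $0.9$, the output is more than
$\frac12\sqrt{mk}\,y_{\min}$ away from the time-one flow of $f^\lambda$.
\end{lemma}

\begin{proof}
Let $O$ be a uniformly random $d\times(1+mk)$ matrix with orthonormal columns
$o_0,(o_e)_e$, and put $G_S(x)=F_S(O^\top x)$. Let $\chi$ be smooth and convex,
with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. For a large $\Theta$
define
\[
 g(x)=(s+2)\bigl(\sqrt{\Theta^2+\|x\|^2}-2\Theta\bigr),\qquad
 f_S=G_S+\Theta\chi\Bigl(\frac{g-G_S}\Theta\Bigr)+\frac{\|x\|^2}{2\Theta}.
\]
Omit $S$ when it contains all facets. The map
$(a,b)\mapsto a+\Theta\chi((b-a)/\Theta)$ is convex and nondecreasing in both
arguments, so $f_S$ is convex. The following properties hold for large $\Theta$,
uniformly in $d$.
\begin{itemize}
\item The chain rule gives $\nabla^{p+1}f=(1-\chi')\nabla^{p+1}G$ up to an error
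of order $1/\Theta$.
\item One has $\nabla f(x)=(1-\chi')\nabla G(x)+\beta(x)x$ with a scalar
$\beta(x)\ge1/\Theta$.
\item Outside a ball of some radius $R_0$, all the $f_S$ coincide.
\item On $\|x\|\le3$, one has $f=G+\|x\|^2/(2\Theta)$.
\end{itemize}
The resolvent of $G$ maps the unit ball into the ball of radius two. The last
property and nonexpansiveness of resolvents then give
$\|\nabla f^\lambda-\nabla G^\lambda\|\le2/\Theta$ on the unit ball. The flow of
$G^\lambda=F^\lambda\circ O^\top$ stays in that ball up to time one. By
monotonicity, it stays within $2/\Theta$ of the flow of $f^\lambda$.

Fix $\Theta$, and then a small $\zeta>0$. For each sequence of facets
$e_1,\dots,e_N$, put $S_n=\{e_1,\dots,e_n\}$. Consider the simulated run, with the
same random seed, whose $n$th query is answered by $f_{S_n}$. Let $a_1,\dots,a_N$
be its query centers and $a_{N+1}$ its output. The vector $a_n$ depends only on
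the seed, on $o_0$, and on $o_e$ for $e\in S_{n-1}$. Given these, every other
column is uniform on the unit sphere of a subspace of dimension at least $d-N-1$.
There are finitely many sequences. For large $d$, Chebyshev's inequality and a
union bound therefore show that, with probability at least $0.9$,
\begin{equation}\label{eq:orth}
 |\ip{a_n}{o_e}|\le\zeta\|a_n\|\quad
 \text{for all sequences, all }n\le N+1,\text{ and all }e\notin S_{n-1}.
\end{equation}

On this event the true run is one of the simulated runs. To see this, suppose
that its first $n-1$ answers are those for $e_1,\dots,e_{n-1}$. Let $(a,\tau)$ be
the next query and $\hat a$ its true resolvent point. If $\|\hat a\|>R_0$, any
$e_n$ gives $f=f_{S_n}$ near $\hat a$. Otherwise $\|a\|\le K(1+\tau)$, with $K$
independent of $d$ and $\zeta$. For $e\notin S_{n-1}$, the inequality
$\partial_{y_e}F\le0$ and \eqref{eq:orth} give
\[
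 (1+\tau\beta(\hat a))\ip{\hat a}{o_e}\ge\ip a{o_e}\ge-\zeta K(1+\tau).
\]
Thus $\ip{\hat a}{o_e}\ge-\zeta K\Theta\ge-\omega$ for small $\zeta$. If $\tau=0$,
we also have $|\ip{\hat a}{o_e}|\le\omega$. Lemma~\ref{lem:facets}(ii) again
supplies $e_n$ with $f=f_{S_n}$ near $\hat a$. In both cases $\hat a$ solves the
resolvent equation of the convex function $f_{S_n}$, so the $n$th answers agree.

If the output has norm greater than two, its error exceeds one, whereas
$\sqrt{mk}\,y_{\min}\le\|y(1)\|\le1$. Otherwise its coordinates along at least
$mk/2$ of the $o_e$ are at most $2\zeta$. By Lemma~\ref{lem:facets}(iii), its error
is at least $\sqrt{mk/2}\,(y_{\min}-2\zeta)-2/\Theta$. This exceeds
$\frac12\sqrt{mk}\,y_{\min}$ for large $\Theta$ and small $\zeta$. Averaging
produces one fixed $O$.
\end{proof}

\subsection{The complexity theorems}

\begin{proof}[Proof of Theorems~\ref{thm:stiff} and~\ref{thm:resolvent}]
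In case (A), the error in Lemma~\ref{lem:embed} is $2^{-13}/m$, and
$\|\nabla^{p+1}f\|\le C_1k^{(3p+1)/2}m^{(3p-1)/2}$. Take
$m=\lfloor c_1/\eps\rfloor$ with $c_1\le2^{-13}$, and let $k$ be the largest
integer for which this derivative bound is at most $L$. If $c_1$ is small enough,
then $L\ge\eps^{-(3p-1)/2}$ ensures $k\ge1$. More than
$mk/2\ge c(L/\eps)^{2/(3p+1)}$ queries are therefore needed.
Theorem~\ref{thm:upper} matches this, because $1/\eps\le(L/\eps)^{2/(3p+1)}$ in
the stiff range.

For Theorem~\ref{thm:resolvent}, take $p=1$, the same $m$, and $k=1$. The upper
bound is Lemma~\ref{lem:euler}(ii).
\end{proof}

\begin{lemma}[A planar bound]\label{lem:plane}
For small $\eps$, one has $\Nd(2,2,\eps)\ge c/\eps$.
\end{lemma}

\begin{proof}
This is the usual fooling argument for quadrature. Run an $N$-query algorithm,
$N\ge1$, on $f_0=\frac12(u^2+y^2)-u$. Divide $[0,1/4]$ into $2N$ intervals of
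length $h=1/(8N)$. Choose $N$ of them whose interiors contain no queried value of
$u$. Let $b(u)\in[0,1]$ be the sum of rescaled copies of a fixed smooth bump, one
supported inside each chosen interval. For a small constant $\kappa$, the
functions
\[
 f_\pm=f_0\mp\kappa h^2b(u)\sin(y/h)
\]
have Hessians between $0$ and $2I$, and give the same answers as $f_0$. Along
their flows, $u$ crosses $[0,1/4]$ with speed in $[1/2,1]$, and
$\dot y=-y\pm\kappa hb(u)\cos(y/h)$. Thus $|y|\le\kappa h$, and then
$\pm y(1)\ge ch$. The common output errs by at least $ch$ for one sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
For $\eps\ge1/L$, both claims are Theorem~\ref{thm:stiff}. Let $\eps<1/L$. The
deterministic claim follows from Theorem~\ref{thm:upper} and
Lemma~\ref{lem:plane}.

Put $Q=(L/\eps^2)^{1/3}\ge\sqrt{L/\eps}\ge L$. Proposition~\ref{prop:random} and
Markov's inequality give $\Nr_1\le CQ$. Let $m=\lfloor2^{-10}Q\rfloor$. If
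$m\ge L$, use case (B) with $\lambda=1/L$. Then $f^\lambda\in\mathcal F_1(L)$, and
one resolvent query to $f$ supplies a value and gradient of $f^\lambda$. The error
in Lemma~\ref{lem:embed} is $2^{-15}m^{-3/2}\sqrt L\ge\eps$, so $\Nr_1>m/2$. If
$m<L$, then $Q\le CL$. Theorem~\ref{thm:stiff} at accuracy $1/L$ gives
$\Nr_1\ge cL$ for large $L$, and $\Nr_1\ge1$ covers bounded $L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
After rescaling, the smoothness constant is $T$ and the step is $1/T$. By
Lemma~\ref{lem:euler}(iii), the $T$th iterate is within $1/T$ of $x(1)$. If
$\eps\ge2/T$, approximate $x(1)$ within $\eps/2$; otherwise run gradient descent.
Conversely, an $\eps$-approximation of the iterate is within $\eps+1/T$ of $x(1)$.
For large $T$, Theorem~\ref{thm:stiff} shows that it needs
$c\sqrt{T/(\eps+1/T)}\asymp\min\{T,\sqrt{T/\eps}\}$ queries. For bounded $T$, at
least one query is needed.
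\end{proof}

\section{Proofs for Section~\ref{sec:delta}}\label{app:delta}

\subsection{The direct sum and the lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
View $w\in W$ as a sequence $w_0,\dots,w_D\in\R^m$, and put
$\hat w(\theta)=\sum_jw_je^{\mathrm ij\theta}$. Then
\[
 \|\hat w(\theta)\|^2=\|w\|^2
 +2\sum_{l\ge1}\ip{(\mathsf S^\top)^lw}{w}\cos l\theta .
\]
Sum over an orthonormal basis of $W$. The restriction of $(\mathsf S^\top)^l$ to
$W$ is nilpotent and has trace zero. Therefore
$\sum_w\|\hat w(\theta)\|^2=\dim W$ for every $\theta$. With normalized measure on
the circle, Parseval's identity and Cauchy--Schwarz give
\[
 \sum_i\|P_W\varphi^i\|^2
 =\sum_w\Bigl\|\int\hat w\,\overline{\hat\varphi}\Bigr\|^2
 \le\Bigl(\int|\hat\varphi|\Bigr)^2\dim W .
\]
The function $|\hat\varphi|$ is a multiple of the Fej\'er kernel, with mean
$\varphi_n$. Finally, $\sum_j(n-|j-n|)_+^2=n(2n^2+1)/3$ gives
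$\varphi_n^2\le3/(2n)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:delta}]
Fix a deterministic algorithm with $N$ queries. Take integers $m\ge1$ and
$n\ge2$, and put $h=1/(16m)$, $\Lambda=7/h$, and $D=N+2n+1$. Take $b\ge1$ with
$b^2h\le1$.

\medskip\noindent\emph{1) One chain.} Define a symmetric matrix $A$ by
\[
 \ip{Az}z=\|z\|^2+(z_0-\sqrt n\,z_1)^2
 +n(n-1)\sum_{j=1}^{D-1}(z_j-z_{j+1})^2+(n-1)z_D^2 .
\]
Then $I\preceq A\preceq Cn^2I$. Substitution shows that $z^*=A^{-1}e_0$ is given
by $z_0^*=2/3$ and $z_j^*=(1-1/n)^{j-1}/(3\sqrt n)$ for $j\ge1$. Since
$\sum_j\varphi_j\ge\sqrt n$ and $(1-1/n)^{2n}\ge1/16$,
\begin{equation}\label{eq:overlap}
 \ip\varphi{z^*}\ge1/48 .
\end{equation}

\noindent\emph{2) Driving the chains in turn.} Let $0\le\beta\le1$ be smooth,
supported in $(0,4)$, and equal to one on $[1/2,7/2]$. The functions
$\beta_i(u)=\beta(u/h-4(i-1))$, $1\le i\le m$, have disjoint supports in
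$(0,1/4)$. Let $\sigma$ be smooth, odd, and compactly supported, with
$|\sigma'|\le1$ and $\sigma(t)=t$ on $[-1,1]$. For $z=(z^1,\dots,z^m)$ and a small
constant $\kappa$, put
\[
 F_0(u,y,z)=\tfrac12(u^2+y^2)-u+\frac\Lambda2\sum_i\ip{Az^i}{z^i}
 -\kappa h^2\sum_i\beta_i(u)\,\sigma(bz_0^i/h).
\]

\noindent\emph{3) The resisting oracle.} Let $W_0$ be spanned by sites $0$ and $1$
of all chains. We build $\mathsf S^\top$-invariant spaces $W_t\supset W_0$,
supported on sites at most $t+1$, with $\dim W_t\le2m+t$. We also build an
isometric embedding $O$ into a space with $N$ extra dimensions. After $t$ queries,
$O$ is defined on $V_t=\R^2\times W_t$. Each later extension will send the new
directions to vectors orthogonal to all queries made by then.

The next query $x$ therefore satisfies $O^\top x=(u,y,z)\in V_t$. Set
$W_{t+1}=W_t+\R\,\mathsf Sz$. Since $z$ vanishes at site $D$, we have
$\mathsf S^\top\mathsf Sz=z$, so $W_{t+1}$ is invariant. Modulo $W_0$, the vector
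$\nabla_zF_0$ is a combination of $z$, $\mathsf S^\top z$, and $\mathsf Sz$. Hence
$\nabla F_0(u,y,z)\in V_{t+1}$. Extend $O$ to $V_{t+1}$, and answer for
$F_0\circ O^\top$. After the last query, extend $O$ to the whole space and let
$W=W_N$.

\medskip\noindent\emph{4) Two indistinguishable objectives.} Put
$P^\perp=I-P_W$, $\eta=b^2h^2$, $\kappa'=\kappa/200$,
$\chi(v)=\|v\|^2/(1+\|v\|^2)$, and
\[
 F_\pm=F_0\mp\kappa'\eta^2\sigma(y/\eta)\,\chi(bP^\perp z/\eta).
\]
These functions agree with $F_0$ to first order on $V_N$. The algorithm thus has
the same output on $F_+\circ O^\top$ and $F_-\circ O^\top$.

In the variables $(u,y,bz)$, the nonquadratic terms of $F_\pm$ have Hessian norm
at most $C\kappa\le1$. Let $E=\operatorname{diag}(1,1,b^2I)$, and let
$H_0\succeq E$ be the Hessian of the quadratic terms. Then
$0\preceq H_0-E\preceq\nabla^2F_\pm\preceq H_0+E$. Since $\|\nabla F_\pm(0)\|=1$,
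both objectives lie in $\mathcal F(Cmn^2,2b^2)$.

\medskip\noindent\emph{5) Their flows.} For $F_+$ we have
$\dot y=-y+\kappa'\eta\sigma'(y/\eta)\chi$, so $|y|\le\eta$ and
$\dot y=-y+\kappa'\eta\chi$. Put $\zeta=\kappa bh/\Lambda$. The driving term exerts
a force of norm at most $\Lambda\zeta$ on $z$. The term added in Step~4 exerts at
most $\kappa'\eta b\le\Lambda\zeta/200$. Since $A\succeq I$, it follows that
$\|z\|\le2\zeta$. In particular $|bz_0^i/h|\le1$, so $\sigma'(bz_0^i/h)=1$.

For small $\kappa$, the coordinate $u$ crosses $[0,1/4]$ with speed in $[1/2,1]$.
Hence $\beta_i(u)=1$ on a time interval of length at least $3h$. On that interval
$\dot z^i=-\Lambda A(z^i-\zeta z^*)$, up to a force of norm $\Lambda\zeta/200$.
After its first $h$ units of time,
\[
 \|z^i-\zeta z^*\|\le3\zeta e^{-7}+\zeta/200\le\zeta/96 .
\]
By \eqref{eq:overlap}, $\ip{\varphi^i}z\ge\zeta/96$ for a time of at least $2h$.

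Suppose that $N+2m\le c_0mn$ for a sufficiently small constant $c_0$. By
Lemma~\ref{lem:sum}, at least half of the indices have
$\|P_W\varphi^i\|\le1/400$. During the corresponding times,
\[
 \|P^\perp z\|\ge\ip{\varphi^i}z-\|P_W\varphi^i\|\|z\|\ge\zeta/200 .
\]
Since $b\zeta/\eta=\kappa/7$, we get $\chi\ge c$ for a total time of at least
$mh=1/16$. Thus $y(1)\ge c_1\eta$. By symmetry, $y(1)\le-c_1\eta$ for $F_-$. The
algorithm errs by at least $c_1b^2h^2$ on one of the two objectives.

\medskip\noindent\emph{6) Parameters.} For a small constant $c_2$, take
$b^2=\min\{\delta/2,c_2^2/\eps\}$ and $m=\lfloor c_2b/\sqrt\eps\rfloor$. For small
$\eps$ we then have $b\ge1$, $b^2h\le1$, $c_1b^2h^2>\eps$, and $m\asymp m_*$. Take
$n=\lfloor c\sqrt{L/m}\rfloor$, so that the objectives lie in
$\mathcal F(L,\delta)$. If $n\ge4/c_0$, Step~5 forces
$N\ge c_0mn/2\ge c\sqrt{Lm_*}$. Otherwise $\sqrt{Lm_*}\le Cm_*\le C/\eps$. In both
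cases Lemma~\ref{lem:plane} gives $N\ge c/\eps$, which completes the proof.
\end{proof}

\subsection{Splitting and the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Start from $X=Z=Z^0$ and iterate
\[
 V=(1-\theta)X+\theta Z,\qquad
 \tfrac\lambda\theta(Z^+-Z)+BZ^++\nabla\Phi(V)=0,\qquad
 X^+=(1-\theta)X+\theta Z^+ .
\]
Put $\Psi=D_\Phi(\cdot,Z^*)$. Smoothness, convexity, and $L\theta^2\le\lambda$ give
\[
 \Psi(X^+)\le(1-\theta)\Psi(X)+\theta\ip{\nabla\Psi(V)}{Z^+-Z^*}
 +\tfrac\lambda2\|Z^+-Z\|^2 .
\]
Substitute $\nabla\Psi(V)=\frac\lambda\theta(Z-Z^+)-(BZ^+-BZ^*)$ and use strong
monotonicity:
\[
 \Psi(X^+)+\tfrac\lambda2(1+2\theta)\|Z^+-Z^*\|^2
 \le(1-\theta)\Psi(X)+\tfrac\lambda2\|Z-Z^*\|^2 .
\]
Hence each iteration divides $\Psi(X)+\frac\lambda2(1+\theta)\|Z-Z^*\|^2$ by at
least $1+\theta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:delta}]
If $\delta\ge1/\eps$, then $L\ge1/\eps$, and Theorem~\ref{thm:upper} gives
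$C\sqrt{L/\eps}$. Let $\delta<1/\eps$. It suffices to reach error $C\eps$.

\medskip\noindent\emph{1) The scheme.} Put $m=\lceil8\pi\sqrt{\delta/\eps}\rceil$,
$t_n=\sin^2(\pi n/(2m))$, $I_n=(t_{n-1},t_n]$, and $h_n=|I_n|$. Then
\begin{equation}\label{eq:mesh}
 cm^{-2}\le h_n\le\frac\pi m\sqrt{t_n(1-t_{n-1})},\qquad
 t_n\le4t_{n-1}\quad(n\ge2).
\end{equation}
Let $\nu$ be the measure of the composite two-point Gauss rule with
$J=\lceil\eps^{-1/2}\rceil$ equal subintervals in each $I_n$. It is positive, and
exact for quadratic polynomials on every subinterval. For a piecewise $C^1$
function $X$, write $X_n=X(t_n^-)$, $X_0=0$, and $[X]_n=X(t_n^+)-X_n$. Define
\[
 \mathcal B_n(X,V)=\int_{I_n}\ip{\dot X}V\,dt+\ip{[X]_{n-1}}{V(t_{n-1}^+)},
\]
so that
\begin{equation}\label{eq:energy}
 2\mathcal B_n(X,X)=\|X_n\|^2-\|X_{n-1}\|^2+\|[X]_{n-1}\|^2 .
\end{equation}
The method computes a piecewise affine $X$ such that, for all affine $V$,
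\begin{equation}\label{eq:dg}
 \Bigl|\mathcal B_n(X,V)+\int_{I_n}\ip{\nabla f(X)}V\,d\nu\Bigr|
 \le\eps h_n\sup_{I_n}\|V\|,
\end{equation}
and returns $X_m$.

\medskip\noindent\emph{2) Projection error.} Let $w=\nabla\psi(x)$. Write
$\dot x=e^{-tH}\dot x(0)+v$, where $\dot v+Hv=-\dot w$ and $v(0)=0$. Testing with
$\dot v$ and using Lemma~\ref{lem:euler}(i) gives
$\int\|\dot v\|^2\le\int\|\dot w\|^2\le\delta/2$. Since $\|He^{-tH}\|\le1/t$, we get
$\int_0^1t^2\|\ddot x\|^2dt\le2+\delta$.

Let $\Pi x$ be affine on each $I_n$, with the same mean and right endpoint value as
$x$. Put $\rho=x-\Pi x$ and $E_n=h_n\sup_{I_n}\|\rho\|^2$. The map $\Pi$ is bounded
in the supremum norm and fixes affine functions. Hence $E_1\le Ch_1^3$, and
$E_n\le Ch_n^4\int_{I_n}\|\ddot x\|^2dt$ for $n\ge2$. By \eqref{eq:mesh},
\begin{equation}\label{eq:proj}
 \sum_n\frac{E_n}{1-t_{n-1}}\le C\delta m^{-4}.
\end{equation}

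\noindent\emph{3) The linear problem.} Let $Y$ be the piecewise affine solution of
$\mathcal B_n(Y,V)+\int_{I_n}\ip{HY+w}V\,dt=0$ for all affine $V$. It exists
uniquely by \eqref{eq:energy}. Integration by parts gives
$\mathcal B_n(\rho,V)=0$. So $U=Y-\Pi x$ satisfies
\[
 \mathcal B_n(U,V)+\int_{I_n}\ip{HU}V\,dt=\int_{I_n}\ip{H\rho}V\,dt .
\]
The component of $U$ in $\ker H$ vanishes. Let $u$ and $r$ be the components of
$U$ and $\rho$ along an eigenvector with eigenvalue $\mu>0$. Testing with $u$ gives
\[
 u_n^2+\mu\int_{I_n}u^2\le u_{n-1}^2+\mu\int_{I_n}r^2 .
\]
Summation yields $\int u^2\le\int r^2$. Since $u$ is affine on $I_n$, we also have
$\int_{I_n}u^2\ge h_nu_n^2/4$. Solving the resulting recursion gives
\[
 u_m^2\le\sum_n\frac{\mu\int_{I_n}r^2}{\prod_{j\ge n}(1+\mu h_j/4)}
 \le4\sum_n\frac{\int_{I_n}r^2}{1-t_{n-1}} .
\]
Sum over the eigenvectors. By \eqref{eq:proj} and the exactness of $\nu$ on
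$\|U\|^2$,
\begin{equation}\label{eq:lin}
 \|Y_m-x(1)\|^2+\int\|Y-x\|^2d\nu\le C\delta m^{-4}.
\end{equation}
Moreover $\|U_n\|^2\le4h_n^{-1}\int\|U\|^2\le C$, so $\|Y_n\|\le C$ for all $n$.

\medskip\noindent\emph{4) The nonlinear error.} Let $e=X-Y$. Test \eqref{eq:dg} and
the equation of $Y$ with $e$, subtract, and drop $\int\ip{He}e\ge0$:
\[
 \mathcal B_n(e,e)\le\int_{I_n}\ip{w-\nabla\psi(X)}e\,d\nu
 +\int_{I_n}\ip we\,(dt-d\nu)+\eps h_n\sup_{I_n}\|e\| .
\]
By \eqref{eq:three}, the first integrand is at most
$D_\psi(Y,x)\le\frac\delta2\|Y-x\|^2$. In the second integral we may subtract a
constant from $w$ on each subinterval, which bounds it by
$2(h_n/J)\sup_{I_n}\|e\|\int_{I_n}\|\dot w\|$. Note that
$\int_0^1\|\dot w\|\le\sqrt\delta$ and $\sqrt\delta/(mJ)\le\eps$.

Put $M_n=\sup_{t\le t_n}\|e(t)\|$. Endpoint values and jumps control an affine
function on its interval. Summing over initial ranges of intervals and using
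\eqref{eq:energy} and \eqref{eq:lin} therefore gives
\[
 M_n^2\le C(\delta^2m^{-4}+\eps M_n).
\]
Hence $M_n\le C\eps$. It follows that $\|X_n\|\le C$ whenever \eqref{eq:dg} holds on
the first $n$ intervals, and that $\|X_m-x(1)\|\le C\eps$.

\medskip\noindent\emph{5) Query count.} Give the affine functions on $I_n$ the inner
product $h_n^{-1}\int_{I_n}\ip\cdot\cdot\,dt$, and write $X=X_{n-1}+Z$. Let $B$ be
the linear operator that represents $h_n^{-1}\mathcal B_n(X,\cdot)$ as a function
of $Z$. Put
\[
 \Phi_J(Z)=h_n^{-1}\int_{I_n}f(X_{n-1}+Z)\,d\nu .
\]
Condition \eqref{eq:dg} follows from $\|BZ+\nabla\Phi_J(Z)\|\le\eps$. We have
$\|B\|\le C/h_n$, and
\[
 \ip{BZ}Z=\frac{\|Z(t_{n-1}^+)\|^2+\|Z(t_n)\|^2}{2h_n}\ge\frac{\|Z\|^2}{h_n}.
\]
The function $\Phi_J$ is convex and $L$-smooth, and its gradient costs $2J$ queries.
Let $\Phi_1$ be the same function with a single subinterval. We use it as a
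preconditioner, in the manner of \cite{SSZ}. Both rules integrate the quadratic
part of $f$ exactly, so $\nabla\Phi_J-\nabla\Phi_1$ is $2\delta$-Lipschitz. The map
$Z\mapsto Z^+$ defined by
\[
 BZ^++\nabla\Phi_1(Z^+)=\nabla\Phi_1(Z)-\nabla\Phi_J(Z)
\]
is therefore a contraction with factor $2\delta h_n\le1/4$. Its fixed point solves
$BZ+\nabla\Phi_J(Z)=0$.

Lemma~\ref{lem:split}, started at $Z$, approximates $Z^+$ within
$\frac15\|Z-Z^+\|$ using $C\sqrt{1+Lh_n}\log(2+L)$ queries. This approximate step
halves the distance to the fixed point. From $Z=0$, that distance is at most
$h_n\|\nabla f(X_{n-1})\|\le CL$. So $C\log(L/\eps)$ such steps achieve
\eqref{eq:dg}. The total number of queries is at most
\[
 C\sum_n\bigl(\sqrt{1+Lh_n}+J\bigr)\log^2\frac L\eps
 \le C\Bigl(\sqrt{Lm}+\frac m{\sqrt\eps}\Bigr)\log^2\frac L\eps .
\]
Finally, if $L\ge\eps^{-2}$, then $m_*\le1/\eps$ gives
$m_*/\sqrt\eps\le\sqrt{m_*}/\eps\le\sqrt{Lm_*}$, and also $1/\eps\le\sqrt{Lm_*}$.
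\end{proof}

\section{Proofs for Section~\ref{sec:parallel}}\label{app:parallel}

\begin{proof}[Proof of Theorem~\ref{thm:parallel}]
Put $m=\lceil2/\eps\rceil$, $h=1/m$, $\lambda=\log(1/\eps)\ge1$, and
$q=1-h\lambda\ge1/2$. Give sequences $Z=(Z_1,\dots,Z_m)$ the inner product
$\sum_nq^{2n}\ip{Z_n}{Z_n'}$. With $Z_0=0$, define
\[
 (BZ)_n=\frac{Z_n-Z_{n-1}}h,\qquad\Phi(Z)=\sum_nq^{2n}f(Z_n).
\]
The delay operator has norm at most $q$, so $B$ is $\lambda$-strongly monotone. In
this inner product $\Phi$ is convex and $L$-smooth, with gradient
$(\nabla f(Z_n))_n$. One gradient is thus one round of $m$ queries.

The solution $Z^*$ of $BZ+\nabla\Phi(Z)=0$ is the backward Euler sequence $(z_n)$.
By Lemma~\ref{lem:euler}(ii), $\|z_n\|\le1$ and
$D_f(0,z_n)\le\ip{g_n-g_0}{z_n}\le2$. Starting Lemma~\ref{lem:split} from the zero
sequence, we obtain after $k$ rounds
\[
 \|Z^k_m-z_m\|^2\le6mq^{-2m}(1+\theta)^{-k}\le6me^{4\lambda}(1+\theta)^{-k}.
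\]
This is at most $\eps^2/4$ for some
$k\le C\lambda/\theta\le C(\sqrt{L\lambda}+\lambda)$. Since
$\|z_m-x(1)\|\le\eps/2$, the theorem follows.
\end{proof}

\end{document}
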